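# Limits to Computing the Distribution of Mutual Information from Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter and Zaffalon gave fast approximations to the posterior distribution of mutual information under Dirichlet priors. For incomplete samples their expressions are of leading order only. This paper shows how far they can be improved when both variables may be missing. Under Perks' prior, it is NP-hard to tell whether the posterior sits at the bottom or at the top of the range of mutual information. In the worst case, no efficient estimator is then asymptotically better than one that ignores the data, unless NP = RP. Approximating the distribution remains NP-hard for every fixed prior weight of at most $1/40$ per cell, even if almost all units are complete. The exact mean, which has a closed form for complete samples, is #P-hard even under the uniform prior. As an application, the forward and backward filters for feature selection are NP-hard to evaluate under Perks' prior, at every fixed threshold.

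## 1 Introduction

Suppose that $n$ units are classified by two categorical variables, with $r$ and $s$ values, and that either value may go unrecorded. Let $n_{ij}$ count the complete units, $n_{i?}$ those of which only the row is known, and $n_{?j}$ those of which only the column is known. With ignorable missingness and a Dirichlet prior of weight $a$ per cell, the chances $\pi$ have posterior

$$p(\pi|\mathbf n)\;\propto\;\prod_{ij}\pi_{ij}^{\,n_{ij}+a-1}\prod_i\pi_{i+}^{\,n_{i?}}\prod_j\pi_{+j}^{\,n_{?j}},\tag{1}$$

where $+$ denotes summation over an index. Common choices are $a=1$ (uniform), $a=\frac12$ (Jeffreys) and $a=\frac1{rs}$ (Perks). We study the posterior distribution of the *mutual information*

$$I=\sum_{ij}\pi_{ij}\ln\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}}\in[0,I_{max}],\qquad I_{max}=\ln\min\{r,s\}.$$

For complete samples, Hutter and Zaffalon [HZ04] compute the exact mean of $I$, and approximate its next three moments, in time $O(rs)$. For incomplete samples they show that the log-likelihood is concave, and they obtain the mean and variance to leading order in $1/n$ (see also [HZ03]). At that order the prior plays no role. One may hope to extend this to an efficient method with a guarantee for every table. We show that, for small prior weights, no such method exists unless NP = RP.

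The input is always the list of units, so polynomial time means polynomial in $n$, $r$ and $s$. We say that an event is *overwhelming* if its probability is $1-e^{-\Omega(r)}$. Section 2 recalls the easy cases and prepares the reductions. Section 3 proves the main result, which covers Perks' prior and the BDeu priors used for Bayesian networks.

**(A)** *Fix $a_0,\delta>0$ and let $a=a_0/(rs)$. It is NP-hard to distinguish samples for which $I\ge(1-\delta)I_{max}$ is overwhelming from samples for which $I\le\delta I_{max}$ is overwhelming.*

Unless NP = RP, no randomized polynomial-time algorithm therefore estimates the mean, or any fixed quantile, within $(\frac12-\delta)I_{max}$. The constant is optimal, since the answer $I_{max}/2$ never errs by more than $I_{max}/2$.

Section 4 shows that the difficulty does not require a vanishing prior weight or a large share of missing values.

**(B)** *Fix $0<a\le1/40$. Given a sample and a rational $\varepsilon$, it is NP-hard to distinguish whether $I>\varepsilon$ or $I<\varepsilon$ is overwhelming. For each fixed $\delta>0$, it is NP-hard to approximate $E[I]$ within $n^{-\delta}$. Both statements hold even if at most a fraction $1/r$ of the units is incomplete.*

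Section 5 turns to the exact mean.

**(C)** *For every fixed rational $a>0$, and for Perks' prior, computing $E[I]$ to a number of bits given in unary is #P-hard under Turing reductions. This holds even if all $n_{i?},n_{?j}\le1$.*

To our knowledge, no hardness result was known for the posterior (1). Dickey, Jiang and Kadane [DJK87] express its moments by multiple hypergeometric functions. Heckerman [Hec98] notes that incomplete data produce mixtures with exponentially many components. Hoşten and Sullivant [HS07] show that the likelihood equations have exponential algebraic degree. None of these facts excludes efficient approximation. Maximizing $I$ for given margins is NP-hard [KSS15], but that problem can be solved within one bit [CGV19].

The closest work is by Sontag and Roy [SR11], who show that posterior sampling in topic models is NP-hard for very small Dirichlet parameters. We borrow their view of a small parameter as a price for each component in use. Their reduction is free to choose the linear forms in the likelihood, whereas (1) offers only cells, rows and columns. In Section 4 we also use the idea of simulating a vertex by a system with two phases, as in [Sly10] and, in mean-field form, [GKK24].

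Section 6 applies (A) to feature selection, and Section 7 concludes.

## 2 The Posterior for Incomplete Data

**Setup.** Write $\pi_{ij}=\pi_{+j}\theta_{ij}$. Let $Q$ be the posterior obtained by dropping the units $(i,?)$. Under $Q$, the vectors

$$(\pi_{+j})_j\sim\mathrm{Dir}\big((ra+n_{+j}+n_{?j})_j\big),\qquad(\theta_{ij})_i\sim\mathrm{Dir}\big((a+n_{ij})_i\big),\quad j=1,\dots,s,$$

are independent. The full posterior $P$ is $Q$ reweighted by $\prod_i\pi_{i+}^{n_{i?}}$. A cell is *empty* if $n_{ij}=0$.

**The easy cases.** If only one variable is ever missing, then up to transposition $P=Q$, and an exact draw takes $O(rs)$ Gamma variates. If $a\ge1$, or if no cell is empty, then (1) is log-concave and can be sampled approximately in polynomial time [LV07]. In these cases the distribution function of $I$ can be estimated efficiently to any inverse-polynomial accuracy. Hardness of approximation thus needs both kinds of incomplete units, some empty cells, and $a<1$.

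**Pinning the columns.** Let $a\le1$. We assign each column a rational *mass* $q_j\ge1$, put $T=\sum_jq_j$, and choose the $n_{?j}$ so that

$$n_{+j}+n_{?j}=Nq_j,\qquad N\ge K^{12},\qquad K:=\max\Big\{r,\;T,\;\sum_in_{i?},\;a^{-1/2}\Big\}.$$

Put $X_{ij}=q_j\theta_{ij}$, $R_i=X_{i+}$ and $I^\circ=I(X/T)$. The *pinned posterior* $P^\circ$ is the $Q$-law of $\theta$ reweighted by $\prod_iR_i^{n_{i?}}$. For large $K$ and every event $\mathcal B$ concerning $\theta$,

$$P(\mathcal B)\le2P^\circ(\mathcal B)+e^{-K},\qquad P\big(|I-I^\circ|>K^{-3}\big)\le e^{-K}.\tag{2}$$

To prove this, let $\mathcal C$ be the event that $|T\pi_{+j}/q_j-1|\le K^{-4}$ for all $j$. Chernoff bounds for Gamma variables give $Q(\mathcal C^c)\le e^{-\Omega(NK^{-8})}$. The weight $\prod_i\pi_{i+}^{n_{i?}}$ is at most 1. Since $E_Q[\ln\pi_{ij}]\ge-1/a-O(\ln N)$, Jensen's inequality bounds its mean below by $e^{-K^3-O(K\ln N)}$. Hence $P(\mathcal C^c)\le e^{-K}$.

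On $\mathcal C$, which is $Q$-independent of $\theta$, the weight is $(1+o(1))\prod_i(R_i/T)^{n_{i?}}$. Moreover, each of the three entropies in $I$ differs from its pinned value by $O(K^{-4}\ln K)$. This gives (2).

In both constructions $K$ and $N$ are polynomial in $r$, and it suffices to study $I^\circ$ under $P^\circ$.

**The source of hardness.** Let $H$ be a graph with $\nu$ vertices and independence number $\alpha$. We use the following consequence of the PCP theorem [AFWZ95]. For every $\delta>0$ there is a $\Delta$ such that, given $H$ of maximum degree at most $\Delta$ and an integer $k$, it is NP-hard to distinguish

$$\text{Yes: }\alpha\ge k\qquad\text{from}\qquad\text{No: }\alpha\le\delta k.\tag{3}$$

We may assume that $\nu$ is large and that $\nu/(\Delta+1)\le k\le\nu$, since the other instances are easy. We write $e(S)$ for the number of edges inside a vertex set $S$. Deleting one end of each such edge shows that $e(S)\ge|S|-\alpha$.

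## 3 Optimal Lower Bound under Perks' Prior

The vertices of a graph will be rows that compete for the mass of light columns. A row can leave the competition by taking over a heavy column through an empty cell. We tune the gain from doing so to match its price under the prior, so that the rows that stay form a nearly optimal independent set. The rows that leave carry almost all of the mutual information.

**Setup.** Fix $\delta\le1/100$ and an instance of (3). Implied constants may depend on $\delta$ and $a_0$. Put $D=\lceil(\Delta+1)/\delta\rceil$, so that $\nu\le\delta Dk$.

Call the vertices of $H$ *hubs*, and attach $D$ new *leaves* to each. The resulting graph $H'$ has $m=(D+1)\nu$ vertices. Give hubs the value $w_i=2D$ and leaves the value $w_i=1$. Put $d=\Delta+D+1$, choose $0<\beta\le1/(4Dd)$ with $e^\beta$ rational, and define

$$d_i=de^{\beta w_i}\in[d,2d],\qquad W=\Big\lceil\frac{6d(D+1)}\beta\Big\rceil,\qquad\Lambda=\ln\frac Wd\ge4,\qquad\rho=\nu-k+Dk.$$

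The table has one row for each vertex of $H'$ and a further row 0. Its columns are as follows.

| Columns | Mass | Complete units |
|---|---|---|
| one for each edge $\{i,i'\}$ of $H'$ | $1$ | one in row $i$, one in row $i'$ |
| one for each vertex $i$ of $H'$ | $d_i-\deg i$ | one in row $i$ |
| $\rho$ *heavy* columns | $W$ | one in row 0 |

The first two kinds are *light*. Those belonging to vertex $i$ have total mass $d_i$, and all light columns together have mass at most $2dm\le\delta\rho W$. Note that $r\le s$, that $r,s,\rho=\Theta(m)$, and that $a=\Theta(m^{-2})$.

Set $n_{0?}=0$. For each vertex set $n_{i?}=u$, where $u$ is an integer with $e^{u\Lambda}=\Theta(m/\ln m)$.

**The price of empty cells.** Call an empty cell in a vertex row *open* if $\theta_{ij}>m^{-2}$. Let $t_i$ count the open cells in row $i$, and put $t=\sum_it_i$. Up to a constant factor, the weight defining $P^\circ$ is

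$$\prod_{i\ne0}(R_i/d)^u=e^{uF}e^{u\Lambda t},\qquad F=\sum_{i\ne0}f_i,\qquad f_i=\ln\frac{R_i}d-\Lambda t_i.$$

Take any set of empty cells, and generate them first in the stick-breaking construction of their columns. Each is at most its own stick fraction. These fractions are independent. They are stochastically dominated by $\mathrm{Beta}(a,1)$, because every column contains a complete unit. So $l$ given cells are all open with $Q$-probability at most $(1-m^{-2a})^l\le(2a\ln m)^l$. Expanding $e^{u\Lambda t}$ as a sum over sets of open cells gives

$$E_Q[e^{u\Lambda t}]\le(1+2ae^{u\Lambda}\ln m)^{rs}=e^{O(m)}.\tag{4}$$

**A lower bound on the normalization.** Let $k'=k$ in the Yes case and $k'=0$ in the No case. Let $S_0$ consist of $k'$ independent hubs and the leaves of all other hubs. This set is independent in $H'$ and has value $w(S_0)=D(\nu+k')$. Its complement has $l=\nu-k'+Dk'\in[\nu,\rho]$ vertices.

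Match these $l$ vertices to the first $l$ heavy columns, and put $\eta=1/\ln m$. Require each matched column to give a fraction at least $1-\eta$ of its mass to its partner. Require the same of each light column that belongs to a vertex of $S_0$; that vertex is unique.

Each fraction in question is a Beta variable whose second parameter is at most 2. A requirement therefore has probability $\Omega(a\eta^2)$ for a heavy column and $\Omega(\eta^2)$ for a light one. The $l!$ matchings give disjoint events, whose total $Q$-probability is at least

$$l!\,a^l\,e^{-O(m\ln\ln m)}=e^{-u\Lambda l-O(m\ln\ln m)}.$$

On these events the weight is at least $(1-\eta)^{um}e^{u\beta w(S_0)+u\Lambda l}$. The mean weight is thus at least $e^{u\beta w(S_0)-O(m\ln\ln m)}$. Since $u\beta\nu=\Theta(m\ln m)$, comparison with (4) shows that

$$F\ge\beta(D\nu+Dk'-\nu)\tag{5}$$

holds with $P^\circ$-probability $1-e^{-\Omega(m\ln m)}$.

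**The shape of likely tables.** Let $S$ be the set of vertices with $t_i=0$. If row $i$ has exactly one open cell $(i,j)$, and $j$ is heavy, put $\sigma_i=\theta_{ij}$. Otherwise put $\sigma_i=0$. Let $\sigma=\sum_i\sigma_i\le t$.

Empty cells that are not open add $O(1/m)$ to each $R_i$. Using $\ln x\le x-1$, we bound $f_i$ in three cases.

- If $t_i=0$, then $f_i\le\beta w_i-\lambda_i/(2d)+O(1/m)$, where $\lambda_i$ is the mass that the edge columns of $i$ place outside row $i$.
- If $t_i=1$, then $R_i\le\sigma_iW+5d$, so $f_i=\ln(R_i/W)\le\sigma_i-1+5d/W$.
- If $t_i\ge2$, then $R_i\le(t_i+1)W$, so $f_i\le t_i-(t_i-1)\Lambda\le-t_i$.

Every edge of $H'$ inside $S$ contributes at least 1 to $\sum_{i\in S}\lambda_i$. By the choice of $\beta$ and $W$, summation gives

$$F\le\beta\big(w(S)-2De(S)\big)-(t-\sigma)+\beta\nu.\tag{6}$$

Suppose that $S$ contains $b$ hubs and omits $\ell$ leaves. Then $w(S)=D\nu+2Db-\ell$ and $e(S)\ge\max\{0,\,b-\alpha,\,Db-\ell\}$. Hence $2Db-2De(S)\le\min\{2\ell,2D\alpha\}$. Combining this with (5), (6) and $\beta\le1$, we obtain

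$$Dk'-2\nu\;\le\;\min\{\ell,\;2D\alpha-\ell\}-(t-\sigma).\tag{7}$$

**Mutual information in the two cases.** Let $h_2$ denote binary entropy, and note that $Dk\le\rho\le(1+\delta)Dk$.

In the Yes case, (7) and $\ell\le t$ give $\sigma\ge Dk-2\nu\ge(1-3\delta)\rho$. The cells counted by $\sigma$ therefore have total chance $p_1=\sigma W/T\ge1-4\delta$. They lie in heavy columns, at most one in each row. Their chance under the product of the margins is thus at most $1/\rho$. The data-processing inequality yields

$$I^\circ\ge p_1\ln\rho-h_2(p_1)\ge(1-4\delta-o(1))\ln r.\tag{8}$$

In the No case, (7) and $\sigma\le\ell+\nu$ give $t\le2D\alpha+3\nu\le5\delta\rho$. Adding the open cells, the light columns and the remaining empty cells, the total chance outside row 0 is $p_2\le6\delta+o(1)$. Mutual information is at most the row entropy, so

$$I^\circ\le p_2\ln r+h_2(p_2)\le(6\delta+o(1))\ln r.\tag{9}$$

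Since $I_{max}=\ln r$ and $\delta$ is arbitrary, (2), (8) and (9) prove **(A)**.

## 4 Lower Bound for a Fixed Prior Weight

For fixed $a$ an empty cell has only a constant price, and the preceding argument fails. Instead we use large complete counts to build Gaussian interactions between the empty cells of one column. We then show that these interactions can encode (3).

**Setup.** Fix $a\in(0,1)$. Let $\Gamma$ be a symmetric $m\times m$ matrix with non-positive off-diagonal entries and positive row sums $\sigma_i^2$, and let $b\in\mathbb R^m$. Assume that the entries of $\Gamma$ and $b$ belong to a fixed finite set of rationals, and that each row of $\Gamma$ has $O(1)$ nonzero entries. We build a table that simulates the density

$$p_\Gamma(x)\propto\prod_ix_i^{a-1}\exp\Big(-\tfrac12(x-b)^T\Gamma^{-1}(x-b)\Big),\qquad x\in(0,\infty)^m.\tag{10}$$

Call $e=\{i,i'\}$ an edge if $c_e:=-\Gamma_{ii'}>0$. Orient the edges, and let $\partial$ be the signed incidence matrix. Then

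$$\Gamma=\partial\,\mathrm{diag}(c_e)\,\partial^T+\mathrm{diag}(\sigma_i^2).\tag{11}$$

Choose a constant integer $C$ with $C\sigma_i^2\ge\deg i+1$ for all $i$. Let $z=\Theta(m^{10})$ be an integer for which all counts below are integers. The rows are $0,\dots,m$, and the columns are as follows.

| Columns | Mass | Complete units |
|---|---|---|
| one for each edge $e=\{i,i'\}$ | $2z$ | $z^2/(2c_e)$ in each of rows $i,i'$ |
| one for each row $i\ge1$ | $z(C\sigma_i^2-\deg i)$ | all $Nq_j$, in row $i$ |
| one for row 0 | $z^3$ | all $Nq_j$, in row 0 |
| the *source* column | $z+\sum_ib_i$ | one in row 0 |

Put $\bar R_0=z^3+z$ and $\bar R_i=Cz\sigma_i^2+b_i$ for $i\ge1$. Set $n_{i?}=Cz\bar R_i$ for all rows. The fraction of incomplete units is $O(m/z^2)$.

Since $\sum_iR_i=T$ is constant, we may take the weight defining $P^\circ$ to be

$$\exp\Big(-Cz\sum_i\Big[R_i-\bar R_i-\bar R_i\ln\frac{R_i}{\bar R_i}\Big]\Big)\le1.\tag{12}$$

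**Gaussian approximation.** Let $x_i$ be the mass that the source column places in row $i\ge1$. For every other column $j$, let $\omega_j$ be the mass in its empty cells. For an edge column $e$, oriented from $i'$ to $i$, put

$$\xi_e=z\,\frac{\theta_{ie}-\theta_{i'e}}{\theta_{ie}+\theta_{i'e}}.$$

Under $Q$, the vector $x$ and the variables $\xi_e$ and $\omega_j$ are independent, with the following laws.

- The density of $x$ is $\prod_ix_i^{a-1}(1-\sum_ix_i/q)^a$ times a constant of size at least $z^{-O(m)}$, where $q$ is the source mass.
- The density of $\xi_e$ is proportional to $(1-\xi_e^2/z^2)^{z^2/(2c_e)+a-1}$.
- The ratio $\omega_j/q_j$ is Beta, with first parameter at most $r$ and second parameter $\Omega(zq_j)$.

Let $\mathcal G$ be the event that all $x_i,|\xi_e|\le z^{1/4}$ and all $\omega_j\le z^{-1/2}$. Its complement contributes $e^{-\Omega(\sqrt z)}$ to the mean of (12). Indeed, this bounds the $Q$-probability that some $\omega_j>z^{-1/2}$ or some $|\xi_e|>c'z^{1/4}$, for a small constant $c'>0$. If neither happens but $x_i>z^{1/4}$, then $R_i-\bar R_i\ge z^{1/4}/2$, and (12) itself is $e^{-\Omega(\sqrt z)}$.

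On $\mathcal G$ we have $R_0-\bar R_0=O(mz^{1/4})$ and

$$R_i-\bar R_i=(x-b+\partial\xi)_i+O(mz^{-1/2}),\qquad i\ge1.$$

Expand the logarithms to second order. The density of $(x,\xi)$ times (12) becomes

$$\prod_ix_i^{a-1}\exp\Big(-\sum_e\frac{\xi_e^2}{2c_e}-\sum_i\frac{(x-b+\partial\xi)_i^2}{2\sigma_i^2}\Big),\tag{13}$$

multiplied by a constant of size at least $z^{-O(m)}$ and by $\exp O(m^2z^{-1/4})=1+o(1)$.

The integral of (13) over the unit cube is at least $e^{-O(m)}$. Its exponent is at most $O(m)-\Omega(|x|^2+|\xi|^2)$. After normalization, (13) therefore gives probability at least $1-e^{-m}$ to

$$|x|^2+|\xi|^2=O(m),\tag{14}$$

a region that satisfies the bounds in $\mathcal G$. The contribution $e^{-\Omega(\sqrt z)}$ from outside $\mathcal G$ is negligible against $z^{-O(m)}$. By (11), the $x$-marginal of (13) is (10).

Consequently, *$\mathcal G$, (14), and every event that is overwhelming under $p_\Gamma$ are overwhelming under $P^\circ$.*

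**Reading off the mutual information.** With $\phi(x)=x\ln x$,

$$TI^\circ=\sum_{ij}\phi(X_{ij})-\sum_i\phi(R_i)-\sum_j\phi(q_j)+\phi(T).$$

Assume $\mathcal G$ and (14), and put $Y=\sum_i(x_i-b_i)=O(m)$. The $\omega_j$ change the right-hand side by $o(1)$. The edge columns contribute a constant plus $o(1)$, since $\phi(z+\xi)+\phi(z-\xi)=2\phi(z)+O(\xi^2/z)$. Also $\sum_i\phi(x_i)=O(m)$.

Three terms remain. Up to explicit constants and errors $O(m)$, they are:

- $-Y\ln z$ from the source cell in row 0;
- $3Y\ln z$ from $-\phi(R_0)$;
- $-Y\ln z$ from $-\sum_{i\ge1}\phi(R_i)$.

Hence, for a number $J$ that is easily computed from the table,

$$TI^\circ=J+\ln z\cdot\sum_ix_i+O(m).\tag{15}$$

It remains to make $\sum_ix_i$ hard to predict under (10), up to a small multiple of $m$.

**A variance larger than two.** Let $\mu_h$ be the law on $(0,\infty)$ with density proportional to $x^{a-1}e^{hx-x^2/2}$. The only further property of $a$ that we need is

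$$\sup_h\mathrm{Var}[\mu_h]>2.\tag{16}$$

We verify it for $a\le1/40$. If $\mu_h$ has mean $y$, integration by parts shows that its variance is $a+y(h-y)$. The mean increases continuously to infinity with $h$. So it suffices to show that $\mu_3$ has mean below 2, for then $y=2$ at some $h>3$.

On the one hand,

$$\int_0^2(2-x)x^{a-1}e^{3x-x^2/2}dx\ge\frac2{a(1+a)}>78.$$

On the other hand, $(x-2)x^{a-1}$ is concave and increasing, and an $N(3,1)$ variable conditioned to exceed 2 has mean below $3.29$. With $\Phi$ the normal distribution function, Jensen's inequality gives

$$\int_2^\infty(x-2)x^{a-1}e^{3x-x^2/2}dx\le e^{9/2}\sqrt{2\pi}\,\Phi(1)\cdot1.29\cdot3.29^{a-1}<77.$$

This proves (16).

**Two phases.** Let $\Psi$ be the Cramér rate function of $\mu_0$. It is analytic on $(0,\infty)$, tends to infinity at 0, and satisfies $\Psi(y)\ge y^2/2-O(1)$. If $\mu_h$ has mean $y$, then $\Psi''(y)=1/\mathrm{Var}[\mu_h]$.

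By (16), we can fix a rational $\gamma\in(0,1)$ for which $\Psi(y)-\frac{\gamma}{2(1+\gamma)}y^2$ is not convex. Some line then touches this function from below at two or more points. By analyticity and growth at both ends, there are only finitely many such points. Let $t_0<t_1$ be the two smallest, and let $\Theta\ge0$ be the function minus the line. Define

$$U(y_+,y_-)=\Theta(y_+)+\Theta(y_-)+\frac{\gamma}{2(1-\gamma^2)}(y_++y_--t_0-t_1)^2.$$

Then $U\ge0$, it grows at least quadratically, and it vanishes exactly at the two *phases* $(t_1,t_0)$ and $(t_0,t_1)$. Comparing quadratic terms shows that, up to an affine function of $y=(y_+,y_-)$,

$$U(y)=\Psi(y_+)+\Psi(y_-)+\tfrac12y^T\big((1-B_0)^{-1}-1\big)y,\qquad B_0=\begin{pmatrix}0&\gamma\\\gamma&0\end{pmatrix}.\tag{17}$$

**Encoding a graph.** Take an instance of (3) with $\delta=\frac12$, and fix a rational $\kappa\in(1,1/\gamma)$. We shall choose three constants in this order: a small $\tau>0$, a much smaller rational $\eta>0$, and a large integer $M$. Up to (19), implied constants do not depend on them.

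For each vertex $v$, create two groups $v+$ and $v-$ of $M$ variables each, so that $m=2\nu M$. Let $B$ be the $2\nu\times2\nu$ matrix with a block $B_0$ for each vertex, plus $\eta$ times the adjacency matrix of $H$ on the groups $v+$. Put $\Gamma'=1-B\otimes\Pi$, where $\Pi$ is the $M\times M$ matrix with all entries $1/M$. For a vector $h$ that is constant on groups, let $x'$ have density proportional to

$$\prod_i(x_i')^{a-1}\exp\big(-\tfrac12x'^T\Gamma'^{-1}x'+h^Tx'\big).$$

Let $L$ be diagonal, with entries $\kappa$ on the groups $v+$ and 1 on the groups $v-$. Then $x=Lx'$ has density (10), with $\Gamma=L\Gamma'L$ and $b=L\Gamma'h$. The row sums of $\Gamma$ are positive once $\kappa(\gamma+\eta\Delta)<1$.

Let $y=(y_g)$ be the vector of group means of $x'$. The law of $x'$ is $\mu_0^{\otimes m}$ reweighted by $\exp(-M[\mathcal E(y)-\sum_g\Psi(y_g)])$, where

$$\mathcal E(y)=\sum_g\Psi(y_g)+\tfrac12y^T\big((1-B)^{-1}-1\big)y-\sum_gh_gy_g+\text{const}.$$

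The part of the quadratic form that is of first order in $\eta$ is $\eta\sum_{vv'\in H}\tilde y_v\tilde y_{v'}$, with $\tilde y_v=(y_{v+}+\gamma y_{v-})/(1-\gamma^2)$. The two phases give different values of $\tilde y_v$. Rescale it affinely to a variable $\zeta_v$ that equals 1 at $(t_1,t_0)$ and 0 at $(t_0,t_1)$. By (17), we can choose $h$ and the constant so that

$$\mathcal E(y)=\sum_vU(y_{v+},y_{v-})+\eta\chi\Big(\sum_{vv'\in H}\zeta_v\zeta_{v'}-\frac12\sum_v\zeta_v\Big)+O(\eta^2)(\nu+|y|^2),\tag{18}$$

where $\chi=(t_1-t_0)^2/(1+\gamma)^2$. Each $h_{v\pm}$ depends only on the sign and on the degree of $v$. The error term allows us to round these finitely many values to rationals, so $\Gamma$ and $b$ meet the assumptions of the setup.

**States of low energy.** Let $y^*$ put the vertices of a maximum independent set in phase $(t_1,t_0)$, and all others in phase $(t_0,t_1)$. Then $\mathcal E(y^*)=-\eta\chi\alpha/2+O(\eta^2\nu)$. Call $y$ *low* if $\mathcal E(y)\le\mathcal E(y^*)+\eta\tau\nu$.

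For a low $y$, let $d_v$ be the distance from $(y_{v+},y_{v-})$ to the nearer phase. Let $S$ be the set of vertices for which that phase is $(t_1,t_0)$. By compactness and growth, $U\ge c_\tau(d_v^2-\tau^2)$ for some $c_\tau>0$. So (18) gives

$$c_\tau\Big(\sum_vd_v^2-\tau^2\nu\Big)\le O(\eta)\Big(\nu+\sum_vd_v^2\Big).$$

For small $\eta\le\tau$ this forces $\sum_vd_v^2\le2\tau^2\nu$. The bracket in (18) is then $e(S)-|S|/2+O(\tau\nu)$. Since $U\ge0$ and $y$ is low,

$$e(S)-|S|/2\le-\alpha/2+O(\tau\nu).$$

As $e(S)\ge\max\{0,|S|-\alpha\}$, it follows that $|S|=\alpha+O(\tau\nu)$. Thus every low state satisfies

$$\frac1M\sum_ix_i=(\kappa t_0+t_1)\nu+(\kappa-1)(t_1-t_0)\alpha+O(\tau\nu).\tag{19}$$

**Concentration.** Under $\mu_0^{\otimes m}$, Chernoff's bound gives $\Pr(\Psi(y_g)>t)\le2e^{-Mt}$, and hence $E[e^{(M-1)\Psi(y_g)}]\le2M$. By (18) and the growth of $U$, we have $\sum_g\Psi(y_g)\le C_1(\mathcal E(y)+C_1\nu)$, with $C_1$ independent of $M$.

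For $M>C_1$, the states that are not low therefore have total weight at most

$$(2M)^{2\nu}\sup_{y\text{ not low}}e^{\sum_g\Psi(y_g)-M\mathcal E(y)}\le(2M)^{2\nu}e^{C_2\nu}e^{-M(\mathcal E(y^*)+\eta\tau\nu)},$$

with $C_2$ also independent of $M$.

For the normalization we use the lower bound in Cramér's theorem [DZ98]: a group mean falls in a fixed open interval around $t$ with probability at least $e^{-M(\Psi(t)+o(1))}$ as $M\to\infty$. Applied to short intervals around the coordinates of $y^*$, it shows that the total weight is at least $e^{-M(\mathcal E(y^*)+\eta\tau\nu/2)}$ for large $M$. For a large enough constant $M$, the state is therefore low with probability at least $1-e^{-\nu}$.

The two cases of (3) differ in $\alpha$ by at least $\nu/(2\Delta+2)$. For small $\tau$, (19) separates their values of $\sum_ix_i$ by $\Omega(m)$. Since $\ln z\to\infty$, this outweighs the error in (15).

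Let $\varepsilon$ be a rational approximation to the value of $I^\circ$ that the main terms of (15) and (19) give for $\alpha=3k/4$. By (2), $I>\varepsilon+1/T$ is overwhelming in the Yes case, and $I<\varepsilon-1/T$ is overwhelming in the No case. As $T$ is polynomial in $r$, the mean lies on the same side of $\varepsilon$, at distance at least $1/(2T)$. For any fixed $\delta>0$, a polynomially large $N$ makes $n^{-\delta}$ smaller than this distance. This proves **(B)**, and in fact proves it for every $a<1$ that satisfies (16).

## 5 Lower Bound for the Exact Mean

**Setup.** Put $f(x)=x\psi(x+1)$, where $\psi$ is the digamma function. Under a Dirichlet distribution with parameters $\beta_{ij}$, the mean is given by [WW95, HZ04]

$$\beta_{++}E[I]=\sum_{ij}f(\beta_{ij})-\sum_if(\beta_{i+})-\sum_jf(\beta_{+j})+f(\beta_{++}).\tag{20}$$

The recurrence for $\psi$ gives $f(x+2)-2f(x+1)+f(x)=1/(x+1)$.

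Let $A$ be an $m\times m$ matrix with entries 0 and 1. Computing its permanent is #P-hard [Val79]. Index rows and columns by $0,\dots,m$. For integers $t,x\ge0$ and $y\ge mx$, and for $i,j\ge1$, set

$$n_{ij}=xA_{ij},\quad n_{i0}=y-xA_{i+},\quad n_{0j}=y-xA_{+j},\quad n_{00}=t,\quad n_{i?}=n_{?j}=1.$$

Set $n_{0?}=n_{?0}=0$ and $\beta_{ij}=a+n_{ij}$. All margins of $\beta$ with a nonzero index equal $w=y+(m+1)a$. Also $\beta_{0+}=\beta_{+0}=c+t$ for a known $c>0$.

The posterior is a mixture of Dirichlet distributions, one for each way of completing the $2m$ incomplete units. A completion has a factor $\beta_{ij}$ in its weight for each cell that receives one unit, and a factor $\beta_{ij}^2+\beta_{ij}$ for each cell that receives two. Cell $(0,0)$ receives none, so the weights do not depend on $t$. Let $Z$ be their sum.

**From the mean to the normalization.** Let $Y$ be the number of units completed into column 0, and $Y'$ the number completed into row 0. Average (20) over the completions. The second difference of $(\beta_{++}+2m)E[I]$ with respect to $t$ is

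$$\frac1{a+t+1}+\frac1{\beta_{++}+2m+1}-\sum_{l=0}^m\frac{P(Y=l)+P(Y'=l)}{c+t+l+1}.$$

For $t=0,\dots,m$ this is a nonsingular Cauchy system in the numerators. Solving it yields

$$P(Y=m)+P(Y'=m)=\frac{w^m}Z\Big(\prod_{i\ge1}\beta_{i0}+\prod_{j\ge1}\beta_{0j}\Big),$$

and hence $Z$. The entries of the inverse matrix have polynomial bit length. So does $Z$, whose denominator divides the $2m$-th power of the denominator of $a$. Polynomially many bits of each mean therefore determine $Z$ exactly.

**From the normalization to the permanent.** Expand each factor $\beta_{ij}^2+\beta_{ij}$. The cells in which the linear term is chosen form a matching $\mathcal M$ between the nonzero rows and columns. The other units are placed freely, so

$$Z=\sum_{\mathcal M}w^{2(m-|\mathcal M|)}\prod_{(i,j)\in\mathcal M}(a+xA_{ij}).$$

Interpolation in $w^2$, from $m+1$ values of $y$, gives the constant term, which is the permanent of $(a+xA_{ij})$. Interpolation over $x=0,\dots,m$ gives its coefficient of $x^m$, which is the permanent of $A$. All samples used have polynomial size. This proves **(C)**.

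## 6 Feature Selection

**The filters.** The forward filter of [HZ04] accepts a feature when $p(I>\varepsilon|\mathbf n)>\bar p$, and the backward filter rejects it when $p(I<\varepsilon|\mathbf n)>\bar p$. The experiments there use $\varepsilon=0.003$ and $\bar p=0.95$. The class is never missing in those experiments, so they fall under an easy case of Section 2. We now allow both the class and the feature to be missing.

**Hardness at a fixed threshold.** Fix $\varepsilon>0$ and $\bar p\in(0,1)$, and take the table of Section 3 with $\delta=1/100$. Add one column whose units are all complete and lie in row 0. Choose its mass so that the old columns hold a fraction $p_0=(2+o(1))\varepsilon/\ln r$ of the total.

Under $Q$, the new column places more than $1/m$ mass outside row 0 with probability at most $e^{-m^2}$. The weight is at most $e^{O(m\ln^2m)}$ and its mean is at least 1, so this event is negligible under $P^\circ$. Otherwise the new column adds only $O(1/m)$ to each vertex row. We do not count its cells as open, and (4)–(7) hold as before.

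The chances $p_1$ and $p_2$ now satisfy $(1-4\delta)p_0\le p_1\le p_0$ and $p_2\le(6\delta+o(1))p_0$. Their binary entropies tend to zero. The first inequalities of (8) and (9) give

$$I^\circ\ge(2-8\delta)\varepsilon-o(1)\quad\text{(Yes)},\qquad I^\circ\le12\delta\varepsilon+o(1)\quad\text{(No)}.$$

Thus, *under Perks' prior or any BDeu prior of fixed total weight, both filter decisions are NP-hard for every fixed $\varepsilon$ and $\bar p$, even if the fraction of incomplete units tends to zero.*

## 7 Conclusions

Once both variables can be missing, the prior affects whether the distribution of mutual information can be computed. Under the uniform prior the distribution can be approximated in polynomial time, although the exact mean is #P-hard. Under Perks' prior the smallest worst-case error achievable in polynomial time is $(\frac12-o(1))I_{max}$, unless NP = RP.

These are worst-case statements about growing tables with empty cells. They are consistent with the expansions of [HZ04] for a fixed table whose counts all grow. They also show that, for small prior weights, a small ratio $rs/n$ and a small share of missing values do not suffice for a guarantee.

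We have not determined the largest prior weight at which approximation is hard. Our proof covers every $a<1$ that satisfies (16), and log-concavity makes $a\ge1$ tractable. The remaining weights, including that of Jeffreys' prior, are open.
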